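# Causal and non causal weak dependence of finite valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X_t)_{t\in\mathbb Z}$ be a stationary series with finitely many values, whose non causal weak dependence coefficients satisfy $\eta_r=\mathcal O(e^{-ar^b})$. For $b>1$ we prove that the series is causally $\theta$-dependent, in both directions of time and with the same exponent $b$. For $b\le 1$ this fails completely: we construct a non constant binary series with $\eta_r\le e^{-ar}$ whose future is a function of its past. We also locate the transition. For nondecreasing $c$, the rate $e^{-rc(r)}$ forces $\theta$-dependence of finite valued series if and only if $\sum_i1/c(T_i)<\infty$, where $T_0=1$ and $T_{i+1}=2^{T_i}$. The positive results extend to real valued series after binning at almost any finite set of cut points. The construction proves a conjecture of Doukhan & Wintenberger (2007): a weakly dependent series may satisfy Donsker's theorem without having a martingale approximation in any stationary filtration.

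**Keywords.** Bernoulli shifts, Causality, Density estimation, Entropy, Martingale approximation, Weak dependence.

## 1 Introduction

Weak dependence conditions bound the covariance between a function of the past and a function of the future of a stationary series. They form two families. In the causal conditions, no regularity is required of the function of the past. Examples are the $\theta$-dependence of Dedecker & Doukhan (2003) and the $\tau$- and $\tilde\phi$-dependence of Dedecker & Prieur (2005). In the non causal $\eta$-dependence of Doukhan & Louhichi (1999), both functions are Lipschitz.

Gannaz & Wintenberger (2005) extend the wavelet density estimator of Donoho et al. (1996) to each family, for coefficients of order $e^{-ar^b}$. They use larger thresholds in the non causal case, and they suggest that a threshold fitted to the data may reveal the kind of dependence. In the published version (2010), the two families lead to the same rate. One may therefore ask whether they really describe different processes.

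For real valued series there is a trivial difference. If the $\zeta_t$ are independent fair bits, then $X_t=\sum_{j\ge0}3^{-j^2}\zeta_{t+j}$ has $\eta_r=\mathcal O(3^{-r^2})$, and yet $X_0$ determines the whole future. This information lies in remote digits, and rounding destroys it. The substantial question thus concerns finite valued or binned observations.

It is related to a conjecture in limit theory. The following is the bounded case of Theorem 2.2 of Doukhan & Wintenberger (2007).

**Theorem 1 (Doukhan & Wintenberger (2007)).** *Let $(\xi_t)$ be stationary, bounded and centered, with $\eta_r=\mathcal O(r^{-\lambda})$ for some $\lambda>4$. Then $\sigma^2=\sum_t\operatorname{Cov}(\xi_0,\xi_t)$ is finite, and $n^{-1/2}\sum_{1\le t\le nu}\xi_t$, $u\in[0,1]$, converges in law to $\sigma$ times a Brownian motion.*

The causal route to such a result is martingale approximation, for instance through Heyde's condition. This asks for a stationary filtration $(\mathcal M_t)$ such that
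$$\sum_{t\ge0}\mathbb E(\xi_t|\mathcal M_0)\quad\text{and}\quad\sum_{t\ge0}\big(\xi_{-t}-\mathbb E(\xi_{-t}|\mathcal M_0)\big)\quad\text{converge in }\mathbb L^2.\tag{1}$$
Doukhan & Wintenberger conjecture that some series covered by their theorem satisfy neither (1) nor the other projective criteria, and are neither associated nor Gaussian. As they note, the difficulty is that every filtration must be excluded.

We show that, for finite valued series, the comparison of the two families changes abruptly at $b=1$. For $b>1$, the conditions $\eta$ and $\theta$ are equivalent up to the value of $a$. At $b=1$, and even at slightly faster rates, an $\eta$-dependent series can have zero entropy. This proves the conjecture.

Zero entropy is known to be compatible with the central limit theorem (Burton & Denker (1987), Dolgopyat et al. (2022)). It is also compatible with ergodic-theoretic mixing together with $k$-wise independence (Flaminio (1993)). These results do not give fast bounds on $\eta_r$, which must hold uniformly over functions of arbitrarily many coordinates. In the opposite direction, Dolgopyat, Kanigowski & Rodriguez Hertz (2024) prove that exponential mixing implies the Bernoulli property for diffeomorphisms preserving a smooth measure. To our knowledge, no general bound on $\theta_r$ in terms of $\eta_r$ was known.

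Several ideas are borrowed. Long parity checks appear in the bilaterally deterministic processes of Ornstein & Weiss (1975). Hiding a dependence from product tests is the principle of two-source extractors (Chor & Goldreich (1988)) and of the generator of Impagliazzo, Nisan & Wigderson (1994). Our proof of the Bernoulli property goes through the almost block independence of Shields (1979).

Section 2 gives the definitions and the two main theorems. Section 3 applies them to real valued series, to the conjecture and to statistical questions. The theorems are proved in Section 4.

## 2 Main results

### 2.1 Dependence coefficients

For a function $\varphi$ of finitely many coordinates, let $\operatorname{Lip}_i(\varphi)$ be its Lipschitz constant in coordinate $i$. We call $L(\varphi)=\sum_i\operatorname{Lip}_i(\varphi)$ its *weight*. We write $X_I=(X_t)_{t\in I}$ and $\mathcal F_s=\sigma(X_t,\,t\le s)$.

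**Definition 1.** For $r\ge1$, $\eta_r$ and $\theta_r$ are the smallest constants such that
$$|\operatorname{Cov}(\varphi(X_I),\psi(X_J))|\le (L(\varphi)+L(\psi))\,\eta_r,\qquad |\operatorname{Cov}(\varphi(X_I),\psi(X_J))|\le L(\psi)\,\theta_r$$
for all finite $I,J$ with $\max I+r\le\min J$ and all $\varphi,\psi$ bounded by $1$. In the second inequality $\varphi$ is only measurable.

The usual definition has $u\operatorname{Lip}(\varphi)$ in place of $L(\varphi)$, where $u$ is the number of arguments and indices may be repeated. The two definitions agree. Indeed $L(\varphi)\le u\operatorname{Lip}(\varphi)$. Conversely, replace coordinate $i$ by the mean of $\lceil m\operatorname{Lip}_i(\varphi)\rceil$ copies of it and let $m\to\infty$. Note that $\eta_r\le\theta_r$, and that $\eta_r$ is invariant under time reversal.

For finite valued series we use the discrete metric on the set of values. By piecewise multilinear extension, this changes the coefficients by factors depending only on that set, and not at all for $\{0,1\}$. The oscillation of $\psi$ is then at most $L(\psi)$. Moreover $\theta_r$ is the supremum of
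$$\Delta(\psi)=\mathbb E\,|\mathbb E(\psi|\mathcal F_0)-\mathbb E\psi|$$
over functions of finitely many $X_t$, $t\ge r$, with $L(\psi)\le1$. We also use the larger coefficient
$$\tau_r=\sup_w\ \mathbb E\sup_{\psi:\ \operatorname{Lip}_t(\psi)\le w_t\ \forall t}|\mathbb E(\psi|\mathcal F_0)-\mathbb E\psi|,$$
where $w$ ranges over finitely supported probability vectors on $[r,\infty)$. Equal weights give the coupling coefficient of Dedecker & Prieur, which is the $\mathbb L^1$ version of $\tilde\phi$.

### 2.2 Entropy and block factors

Logarithms are natural. For a finite valued series, put $H_n=H(X_1,\dots,X_n)$ and $h=\lim H_n/n=H(X_1|\mathcal F_0)$. A series is *deterministic* if every $X_r$ is almost surely $\mathcal F_0$-measurable. For finite valued series this means $h=0$, a property invariant under time reversal.

A *block factor of width $W$* is a series with the law of $X_t=\Gamma(U_{t-W+1},\dots,U_t)$, where the $U_t$ are independent and uniform on $[0,1]$. Blocks separated by $W-1$ sites are then independent, so that
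$$nh\le H_n\le(n+W-1)h.\tag{2}$$

### 2.3 Main theorems

**Theorem 2.** *Let $X$ be a stationary finite valued series with $\eta_r=\mathcal O(e^{-ar^b})$, where $a>0$ and $b>1$. Put $\kappa=(b-1)^2/(8b^2)$. There is a constant $C$ such that*
$$\eta_r\le\theta_r\le C\eta_r^{\kappa}\qquad\text{for all }r\ge1.$$
*The same holds for the time-reversed series.*

Let $T_0=1$ and $T_{i+1}=2^{T_i}$.

**Theorem 3.** *Let $c$ be a positive nondecreasing function on the positive integers.*

*(i) If $\sum_i1/c(T_i)<\infty$, every stationary finite valued series with $\eta_r=\mathcal O(e^{-rc(r)})$ satisfies $\theta_r\le\tau_r\to0$ and is isomorphic to a Bernoulli shift.*

*(ii) If $\sum_i1/c(T_i)=\infty$, then for every $n$ there is a stationary $\{0,1\}$-valued series of zero entropy, with $\eta_r\le e^{-rc(r)}$ for all $r\ge1$, in which any $n$ consecutive values are independent fair bits. In particular $\theta_r\ge1/2$ for all $r$, in both directions of time.*

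A constant $c$ in (ii) covers all the rates $e^{-ar^b}$ with $b\le1$. The condition $b>1$ of Theorem 2 is therefore sharp. The exact boundary lies very slightly beyond the geometric rate. With $\log^*r=\min\{i:T_i\ge r\}$, the rate $\exp(-r(1+\log^*r)^\beta)$ forces causal dependence if and only if $\beta>1$.

We do not claim that $\kappa$ is optimal, and part (i) gives no rate for $\tau_r$. The example of the introduction shows that the causal conclusions do not extend to arbitrary real valued series.

The series in (ii) is a limit of block factors. Each step replaces a small part of the randomness by check symbols, computed from a very long stretch of the past. A short window does not see the checks. Two long windows separated by a gap can verify them jointly, but they have almost no effect on a product of a function of each window. One step lowers the entropy by a multiple of $h^2/c$ and raises the width by a bounded number of exponentials. This explains the series in the criterion.

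## 3 Applications

### 3.1 Real valued observations

Call $x$ a *regular cut point* if $\mathbb P(|X_0-x|\le\delta)=\mathcal O(\delta)$. Every point is regular when $X_0$ has a bounded density. In general almost every point is regular, since distribution functions are almost everywhere differentiable.

**Proposition 1.** *Let $X$ be a stationary real valued series. Let $Y_t$ be the bin containing $X_t$, for a partition defined by finitely many regular cut points.*

*(a) If $\eta_r(X)=\mathcal O(e^{-ar^b})$ with $a>0$ and $b>1$, then $\theta_r(Y)=\mathcal O(e^{-\kappa ar^b/2})$ in both directions of time.*

*(b) If $\eta_r(X)=\mathcal O(e^{-rc(r)})$ with $c$ as in Theorem 3 (i), then $\tau_r(Y)\to0$. Moreover $X$ has the law of a two-sided Bernoulli shift $\Gamma((\zeta_{t-j})_{j\in\mathbb Z})$ with i.i.d. inputs.*

*Proof.* Let $Y^\delta_t$ be the bin of $X_t+\delta U_t$, with independent uniform $U_t$. Then $\mathbb P(Y_t^\delta\ne Y_t)\le C\delta$. Also $\mathbb E(\varphi(Y^\delta_I)|X)$ is a function of $X_I$ of weight at most $L(\varphi)/\delta$. Since the $Y_t^\delta$ are independent given $X$, we get $\eta_r(Y)\le\eta_r(X)/\delta+2C\delta$. Hence $\eta_r(Y)=\mathcal O(\eta_r(X)^{1/2})$, and Theorems 2 and 3 (i) apply to $Y$.

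For the last claim, take increasing finite sets of regular cut points with dense union. The corresponding Bernoulli factors increase to the whole system, which is therefore Bernoulli (Ornstein (1974)). $\square$

### 3.2 The conjecture of Doukhan and Wintenberger

Let $X$ be given by Theorem 3 (ii) with $c\equiv1$ and $n=4$, and put $\xi_t=X_t-1/2$. We allow any realization $X_t=X_0\circ S^t$, where $S$ is an invertible measure preserving map of a probability space. A *stationary filtration* is any nondecreasing family $\mathcal M_t=S^{-t}\mathcal M_0$ on that space.

**Proposition 2.** *The series $\xi$ satisfies Theorem 1 with $\sigma^2>0$. It is neither Gaussian nor associated. For every stationary filtration, and every $D\in\mathbb L^2(\mathcal M_0)$ with $\mathbb E(D|\mathcal M_{-1})=0$, we have $\mathbb E(\xi_uD)=0$ for all $u\in\mathbb Z$. Consequently $\mathbb E(\xi_0|\mathcal M_t)$ does not depend on $t$, condition (1) fails, and*
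$$\liminf_{m\to\infty}\frac1m\,\mathbb E\Big(\sum_{t=1}^m(\xi_t-D\circ S^t)\Big)^2\ge\sigma^2 .$$

*Proof.* We have $\sigma^2\ge1/4-4\sum_{r\ge4}e^{-r}>0$, and a fair bit is not Gaussian.

Suppose that $X$ is associated. For $|\varphi|\le1$ and finite $I\subset(-\infty,0]$, the functions $2\sum_{i\in I}X_i\pm\varphi(X_I)$ are nondecreasing. Hence $|\operatorname{Cov}(\varphi(X_I),X_r)|\le2\sum_{j\ge r}\operatorname{Cov}(X_0,X_j)\to0$. This contradicts $\Delta(X_r)=1/2$.

Next let $D$ be bounded. By Markov's inequality, with probability at least $1-\sqrt{H_m/m}\to1$, the word $(\xi_{u+1},\dots,\xi_{u+m})$ is one whose probability is at least $e^{-\sqrt{mH_m}}$. There are $e^{o(m)}$ such words $v$. For each of them and each $\delta>0$, Azuma's inequality gives
$$\mathbb P\Big(\Big|\sum_{t=1}^m v_t\,D\circ S^t\Big|>\delta m\Big)\le2e^{-\delta^2m/(2\|D\|_\infty^2)}.$$
So $m^{-1}\sum_{t=1}^m\xi_{u+t}\,D\circ S^t\to0$ in probability. This variable is bounded and has mean $\mathbb E(\xi_uD)$, which must therefore vanish. A general $D$ is the $\mathbb L^2$ limit of its truncations, recentered given $\mathcal M_{-1}$.

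The displayed lower bound follows by orthogonality. The martingale difference $\mathbb E(\xi_0|\mathcal M_t)-\mathbb E(\xi_0|\mathcal M_{t-1})$ is a projection of $\xi_0$ that is orthogonal to $\xi_0$, so it is zero. The terms of the two series in (1) thus have constant norms, which cannot both vanish. $\square$

Every criterion that produces a stationary martingale approximation is thereby excluded. For finite valued series with $b>1$, on the other hand, Theorem 2 gives (1) in the natural filtration, because $\|\mathbb E(\xi_t|\mathcal F_0)\|_2^2=\mathcal O(\theta_t)$.

### 3.3 Density estimation from a deterministic series

**Proposition 3.** *Let $f$ be a compactly supported density, $a>0$ and $n\ge1$. There is a deterministic stationary series of zero entropy, with marginal density $f$ and $\eta_r=\mathcal O(e^{-ar})$, such that any $n$ consecutive values are independent and each pair $(X_0,X_t)$, $t\neq0$, has a density at most $e\,f(x)f(y)$.*

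*Proof.* Take independent series $\zeta^{(j)}$, $j\ge1$, from Theorem 3 (ii), with $c\equiv a$ and with $n_j\ge n$ such that $8e^{-an_j}\le2^{-j}$. Put $U_t=\sum_j2^{-j}\zeta_t^{(j)}$ and $X_t=Q(U_t)$, where $Q$ is the quantile function of $f$. As $Q$ is injective, $X$ inherits determinism and zero entropy from the $\zeta^{(j)}$.

The law of $(\zeta_0^{(j)},\zeta_t^{(j)})$ is at most $1+2^{-j}$ times the uniform law. Multiplying over $j$ gives the bound on the pair densities.

Let $\mathcal G_j=\sigma(\zeta^{(1)},\dots,\zeta^{(j)})$. Orthogonality of martingale increments gives
$$\operatorname{Cov}(\varphi,\psi)=\sum_{j\ge1}\mathbb E\operatorname{Cov}\big(\mathbb E(\varphi|\mathcal G_j),\mathbb E(\psi|\mathcal G_j)\,\big|\,\mathcal G_{j-1}\big).$$
Given $\mathcal G_{j-1}$, flipping $\zeta_t^{(j)}$ moves $X_t$ by at most the oscillation of $Q$ on a known dyadic interval of order $j-1$. The mean of this oscillation is at most $2^{1-j}A$, where $A$ is the diameter of the support of $f$. The $j$-th term is therefore at most $2^{1-j}A(L(\varphi)+L(\psi))e^{-ar}$ in absolute value. $\square$

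When $f$ lies in the Besov balls of Gannaz & Wintenberger (2010), their Proposition 4.2 and Theorem 3.1 apply to this series. The thresholding estimator then attains its i.i.d. rate on data that are perfectly predictable from their past.

### 3.4 Detecting the kind of dependence

At a geometric rate, no consistent procedure separates causal from non causal dependence. This is so even between the two extreme cases.

**Proposition 4.** *Let $a>0$ and $A_n\subset\{0,1\}^n$. Assume that $\mathbb P((X_1,\dots,X_n)\in A_n)\to1$ for every finitely dependent stationary binary series with $\eta_r\le e^{-ar}$. Then the upper limit of this probability is $1$ for some deterministic stationary series of fair bits with $\eta_r\le e^{-ar}$.*

The proof is a diagonal argument in the spirit of Ornstein & Weiss (1990). It is given at the end of Section 4.7.

## 4 Proofs of Theorems 2 and 3

### 4.1 Some technical tools

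Let $q$ be the number of values of the series.

**Lemma 1.** *If $\max I+r\le\min J$, the total variation distance between the law of $(X_I,X_J)$ and the product of the laws of $X_I$ and $X_J$ is at most $q^{|J|}(|I|+|J|)\eta_r$.*

*Proof.* For each word $y$, apply Definition 1 to $\psi=\mathbb 1_{\{X_J=y\}}$, with $\varphi$ the sign of $\mathbb E(\psi|X_I)-\mathbb E\psi$. Their weights are at most $|J|$ and $2|I|$. Sum over $y$ and divide by $2$. $\square$

We use Pinsker's inequality. We also use the following consequence of Fano's inequality: two laws on $K$ points at total variation distance $\delta$ have entropies within $\delta\log K+\log2$ of each other.

Let $\bar d$ be the transport distance for the normalized Hamming metric. Marton's (1986) inequality states that $\bar d(\nu',\nu)^2\le\operatorname{KL}(\nu'|\nu)/(2N)$ when $\nu$ is a product of $N$ factors.

Let $\mu_n$ be the law of $X_{[1,n]}$, and put
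$$D_n=\mathbb E\,\bar d\big(\operatorname{Law}(X_{[1,n]}|\mathcal F_0),\mu_n\big).$$
A series with $\inf_nD_n=0$ is called very weak Bernoulli. Such a series is isomorphic to a Bernoulli shift (Ornstein (1974)).

Finally, $\alpha_X(r)$ denotes the supremum of $|\operatorname{Cov}(\varphi,\psi)|$ over measurable functions of $(X_t)_{t\le0}$ and $(X_t)_{t\ge r}$, both bounded by $1$. For finite valued series $\eta_r\le\alpha_X(r)$, since weights dominate oscillations.

### 4.2 Proof of Theorem 2

Put $\gamma=1-1/b$, and let $\varepsilon_r=C_0e^{-ar^b}\ge\eta_r$.

**Step 1: the remote past carries little information.** Apply Lemma 1 to two blocks of length $n$ at distance $g=\lceil Kn^{1/b}\rceil$, where $aK^b=1+\log q$. Their distance to independence is at most $2C_0ne^{-n}$. Hence $H_{2n}+g\log q\ge2H_n-C$, and so
$$\frac{H_n}n-\frac{H_{2n}}{2n}\le Cn^{-\gamma}.$$
Summing over $n,2n,4n,\dots$ gives $H_n/n-h\le Cn^{-\gamma}$. By concavity of $n\mapsto H_n$,
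$$I\big(X_{[1,m]};\mathcal F_0\,\big|\,X_{(-n,0]}\big)=H_{n+m}-H_n-mh\le Cmn^{-\gamma}.$$

Let $\psi$ be a function of $X_{[r,m]}$ with $L(\psi)\le1$. We may assume $0\le\psi\le1$. Pinsker's inequality compares $\mathbb E(\psi|\mathcal F_0)$ with $\mathbb E(\psi|X_{(-n,0]})$. Definition 1, with a sign function of weight at most $2n$, compares the latter with $\mathbb E\psi$. Thus
$$\Delta(\psi)\le C(mn^{-\gamma})^{1/2}+3n\eta_r.\tag{3}$$

**Step 2: functions with long support.** Let $\theta_r^V$ be the supremum of $\Delta(\psi)$ over functions of $X_{[r,V]}$ with $L(\psi)\le1$. It vanishes for $r>V$.

Take such a $\psi$, and integers $1\le g\le m$. Some interval $(s,s+g]\subset[1,m]$ carries weight at most $2g/m$. Freezing its coordinates changes $\Delta(\psi)$ by at most $4g/m$. It leaves a function $\psi'(Y,Y')$, where $Y=X_{[r,s]}$ is possibly empty and $Y'$ consists of coordinates after $s+g$.

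Put $\bar\psi(y)=\mathbb E\psi'(y,Y')$, a function of weight at most $1$. By stationarity,
$$\mathbb E\big|\mathbb E(\psi'(Y,Y')|\mathcal F_s)-\bar\psi(Y)\big|\le\sum_y\mathbb E\big|\mathbb E(\psi'(y,Y')|\mathcal F_s)-\bar\psi(y)\big|\le q^m\theta^V_g.$$
Since $\mathcal F_0\subset\mathcal F_s$, applying (3) to $\bar\psi$ yields
$$\theta_r^V\le 4g/m+C(mn^{-\gamma})^{1/2}+3n\eta_r+2q^m\theta_g^V.$$

For $0<\varepsilon\le1$, choose $n=\lceil\varepsilon^{-1/2}\rceil$, $m=\lceil\varepsilon^{-\gamma/4}\rceil$ and $g=\lceil m^{1-\gamma/2}\rceil$. As $\kappa=\gamma^2/8$, we obtain
$$\theta^V_r\le C_1\varepsilon^\kappa+2q^m\theta_g^V\qquad\text{whenever }\eta_r\le\varepsilon,\tag{4}$$
with $C_1$ independent of $r$, $V$ and $\varepsilon$.

**Step 3: downward induction.** We have $g^b\ge m^{(b+1)/2}$ and $(b+1)/2>1$. So there is $\varepsilon_*\in(0,1]$ such that $4q^m\varepsilon_g^\kappa\le\varepsilon^\kappa$ for all $\varepsilon\le\varepsilon_*$. Choose $r_0$ such that, for all $r\ge r_0$, we have $\varepsilon_r\le\varepsilon_*$ and the integer $g$ attached to $\varepsilon=\varepsilon_r$ exceeds $r$.

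The bound $\theta_r^V\le2C_1\varepsilon_r^\kappa$ is trivial for $r>V$. By (4) with $\varepsilon=\varepsilon_r$, it propagates downward to all $r\ge r_0$. Letting $V\to\infty$ gives $\theta_r\le2C_1\varepsilon_r^\kappa$ for $r\ge r_0$.

Use (4) once more, with any $\varepsilon\le\varepsilon_*$ small enough that $g\ge r_0$. It gives $\theta_r\le2C_1\varepsilon^\kappa$ whenever $\eta_r\le\varepsilon$. Since always $\theta_r\le1$, this proves $\theta_r\le C\eta_r^\kappa$. The reversed series has the same $\eta_r$, so the proof applies to it too. $\square$

### 4.3 Proof of Theorem 3 (i)

Put $K=\log(8q)$ and $g_i=T_{i-1}+\lceil KT_i/c(T_{i-1})\rceil$. Then $g_ic(g_i)\ge KT_i$ and $\sum_ig_i/T_i<\infty$.

For large $i$, cut $[1,T_{i+1}]$ into blocks of length $T_i$, and remove the first $g_i$ sites of each block. Apply Lemma 1 to each shortened block and the preceding ones. The shortened blocks are independent up to a total variation error of at most
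$$T_{i+1}^2\,q^{T_i}\eta_{g_i}\le C2^{-T_i}.$$
So $\mu_{T_{i+1}}$ is within $\bar d$-distance $\delta_i=g_i/T_i+C2^{-T_i}$ of a product of copies of $\mu_{T_i}$. By the triangle inequality, for every $j>i$ the law $\mu_{T_j}$ is within $\sum_{l\ge i}\delta_l$ of a product $\nu$ of copies of $\mu_{T_i}$.

Let $n=T_j$. Generate $X^*\sim\nu$ from $X_{[1,n]}$ through an optimal coupling, using independent randomness. Then $I(X^*;\mathcal F_0)\le H_n-nh$. Marton's inequality, with blocks as letters, gives
$$D_n\le2\sum_{l\ge i}\delta_l+\Big(\frac{T_i\,(H_n-nh)}{2n}\Big)^{1/2}.$$
Let $j\to\infty$ and then $i\to\infty$. We get $\inf_nD_n=0$, hence the Bernoulli property.

It remains to check that $\tau_r\le2D_n$ for $r\ge n$. Fix $s\in\{0,\dots,n-1\}$ and cut $(s,\infty)$ into blocks of length $n$. Given the whole past before a block, couple that block optimally with a word of law $\mu_n$, using fresh randomness. These words form a sequence $X^{(s)}$ independent of $\mathcal F_0$. For weights $w$ supported in $[r,\infty)$, the expectation in the definition of $\tau_r$ is therefore at most
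$$2\sum_tw_t\,\mathbb P(X_t\ne X_t^{(s)}).$$
For each $t\ge n$, the mean of $\mathbb P(X_t\ne X_t^{(s)})$ over $s$ is $D_n$, by stationarity. $\square$

### 4.4 A rapidly mixing sequence with check symbols

The next lemma is the core of the construction. One coordinate out of $2d+1$ is redundant, and the mixing exponent is quadratic in $d$.

**Lemma 2.** *Let $p$ be prime, $d\ge24$ and $M\ge1$. Let the $B_j$ be independent and uniform on $\mathbb F_p^{2d}$. There is a function $\Sigma$ with values in $\mathbb F_p$ such that $s_j=\Sigma(B_{j-M},\dots,B_j)$ and $Z_j=(B_j,s_j)$ satisfy:*

*(a) any $M$ consecutive $Z_j$ are independent and uniform on $\mathbb F_p^{2d+1}$;*

*(b) $\alpha_Z(g+1)\le p^{-d^2g/64}$ for all $g\ge1$.*

*Proof.* Write $B_j=(x_j,y_j)$ with $x_j,y_j\in\mathbb F_p^d$, and set
$$s_j=\sum_{i=0}^Ma_i\cdot x_{j-i}+G(y_{j-M},\dots,y_j).$$
We shall choose the vectors $a_i$ and the function $G$ by the probabilistic method, with $a_M\ne0$. Then $s_j$ contains the term $a_M\cdot x_{j-M}$ and no earlier $x$. Revealing $x_0,x_{-1},\dots,x_{1-M}$ in turn shows that $(s_M,\dots,s_1)$ is uniform given $B_1,\dots,B_M$. This is (a).

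For $g\ge M$, (b) holds by independence. Let $g<M$. A centered test function $\varphi$ of the past depends on $(B_j)_{j\le0}$ and is bounded by $2$. A test function $\psi$ of $(Z_j)_{j>g}$ depends on $(B_j)_{j>g}$ and on $s=(s_j)_{g<j\le g+M}$. With $\chi(u)=e^{2\pi iu/p}$, expand
$$\psi=\sum_\omega\psi_\omega\big((B_j)_{j>g}\big)\,\chi(\omega\cdot s),\qquad|\psi_\omega|\le1 .$$
We must bound $\sum_\omega|t_\omega|$, where $t_\omega=\mathbb E[\varphi\,\psi_\omega\,\chi(\omega\cdot s)]$.

If $\omega$ vanishes on $(g,M]$, then $t_\omega=0$ by independence. Otherwise define the *depth*
$$D(\omega)=\max\big\{\min(j-g,\,M+1-j):\ g<j\le M,\ \omega_j\ne0\big\}.$$
At most $p^{2D+g}$ vectors have depth at most $D$.

*Small depth.* For $1\le t\le g$, the coefficient of $x_t$ in $\omega\cdot s$ is $v_t=\sum_j\omega_ja_{j-t}$, where $a_i=0$ for $i>M$. If some $v_t\ne0$, integration over $x_t$ gives $t_\omega=0$.

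Take the $a_i$ independent and uniform, and let $j_0$ be the smallest index in the support of $\omega$. The vector $a_{j_0-t}$ occurs in $v_t$ but not in $v_1,\dots,v_{t-1}$. Hence $v_1=\dots=v_g=0$ has probability $p^{-dg}$. Since
$$p^{-d}+\sum_{g\ge1}p^{dg/2+g-dg}<1,$$
we can fix the $a_i$ so that $a_M\ne0$ and, for every $g$, $t_\omega=0$ whenever $D(\omega)\le dg/4$.

*Large depth.* Condition on all the $x_j$ and on $y_1,\dots,y_g$. Put $y^-=(y_j)_{j\le0}$, $y^+=(y_j)_{j>g}$ and
$$K(y^-,y^+)=\chi\Big(\sum_j\omega_jG(y_{j-M},\dots,y_j)\Big).$$
Two applications of the Cauchy–Schwarz inequality, followed by Jensen's inequality, give $|t_\omega|\le2Q_\omega^{1/4}$. Here
$$Q_\omega=\mathbb E\big[K(y^-,y^+)\,\overline{K(\tilde y^-,y^+)}\;\overline{K(y^-,\tilde y^+)}\,K(\tilde y^-,\tilde y^+)\big]\ge0,$$
the tildes denote independent copies, and the expectation also runs over $y_1,\dots,y_g$.

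Take $G$ uniformly at random. The product above evaluates $G$ at no more than $4M$ windows. Let $j_*$ attain the depth $D$, and consider the window ending at $j_*$ in the first factor. The mean of the product over $G$ is zero unless this word equals one of the other windows. There are two cases.

- Each of the three other windows ending at $j_*$ has at least $D$ resampled letters. It matches with probability at most $p^{-dD}$.
- A window ending at $j\ne j_*$ matches with probability $p^{-d(M+1)}$. Indeed, read from left to right, each of the $M+1$ equations contains a new variable.

Since $2D\le M+1$, we get $\mathbb E_GQ_\omega\le3p^{-dD}+4Mp^{-d(M+1)}\le4p^{-dD}$.

Let $R_g$ be the sum of $2Q_\omega^{1/4}$ over the $\omega$ of depth larger than $dg/4$. It bounds $\alpha_Z(g+1)$. For $d\ge24$,
$$\mathbb E_GR_g\le3\sum_{D>dg/4}p^{2D+g-dD/4}\le3\sum_{D>dg/4}p^{-dD/8}\le6p^{-d^2g/32}.$$
Thus $\mathbb E_G\sum_gp^{d^2g/64}R_g<1$, and some $G$ satisfies (b) for all $g$ at once. $\square$

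### 4.5 Lowering the entropy

**Lemma 3.** *There are absolute constants $K_0,\kappa_0>0$ with the following property. Let $X$ be a binary block factor of width $W$ and entropy $h>0$. Let $c\ge1$, and let $\ell\ge K_0Wc^2h^{-4}$ and $N\ge1$ be integers. There is a binary block factor $X'$ of width at most $N\ell^6$ such that:*

*(a) $X'_{[1,N]}$ has the law of $X_{[1,N]}$;*

*(b) $\alpha_{X'}(r)\le e^{-cr}$ for $r\ge\ell^6$;*

*(c) $h(X')\le h-\kappa_0h^2/c$.*

*Proof.* Write $X_t=\Gamma(U_{t-W+1},\dots,U_t)$ and put $d=\lceil3072\,c/h\rceil$. For $K_0$ large, Bertrand's postulate gives a prime $p$ with
$$h\ell/8\le(2d+1)\log p\le h\ell/4 .$$
In particular $\log p\ge h\ell/(24d)$. Let $\mathcal Z=\mathbb F_p^{2d+1}$.

**Step 1: extracting a uniform symbol.** The word $V=X_{[W,\ell]}$ is a function of $U_{[1,\ell]}$, and $H(V)\le h\ell$ by (2). It contains the $\lfloor\ell/(2W)\rfloor$ independent subwords $X_{((2i-1)W,\,2iW]}$. Let $\iota$ be the sum of their information contents, that is, of minus the logarithms of their probabilities. Then $\mathbb P(V=v)\le e^{-\iota(v)}$, and $\mathbb E\iota\ge h\ell/4\ge\log|\mathcal Z|$ by (2).

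Each summand exceeds $W\log2+x$ with probability at most $e^{-x}$, so its second moment is at most $5W^2$. Therefore
$$\mathbb E(\log|\mathcal Z|-\iota)_+\le(\operatorname{Var}\iota)^{1/2}\le2\sqrt{\ell W}.$$

Divide $[0,1]$ into intervals of lengths $\mathbb P(V=v)$, and draw a uniform point in the interval of $V$. Divide $[0,1]$ also into $|\mathcal Z|$ equal intervals, and let $Z^\circ\in\mathcal Z$ label the one containing the point. Then $Z^\circ$ is uniform. Given $V$, it takes at most $2+|\mathcal Z|e^{-\iota}$ values. Hence $H(Z^\circ|V)\le\log3+2\sqrt{\ell W}$, and
$$H(V|Z^\circ)\le h\ell-(2d+1)\log p+4\sqrt{\ell W}.\tag{5}$$
Let $\pi_z$ be the law of $U_{[1,\ell]}$ given $Z^\circ=z$.

**Step 2: a stationary partition into cells.** Mark the sites independently with probability $\ell^{-4}$. Call $[t,t+\ell)$ a *long cell* if there is a mark $\sigma$ with $t-\sigma\in\{0,\ell,2\ell,\dots,\ell^5\}$ and no mark in $(\sigma,t+\ell)$. Long cells are disjoint. Every remaining site forms a cell by itself.

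The cell of a site $u$ is determined by the marks in $[u-\ell^5-\ell,u+\ell]$. It is long if there is a mark in $[u-\ell^5,u]$ and none in $(u,u+\ell)$. So it is a singleton with probability at most $e^{-\ell}+\ell^{-3}\le2\ell^{-3}$.

**Step 3: the new series.** Attach to each site an independent copy of $B$ and an auxiliary uniform variable. Each cell uses those of its first site. Apply Lemma 2 along the sequence of cells, with $M=N+W$, so that cell $j$ receives a symbol $Z_j$. Given the marks, $(Z_j)$ has the stationary law of Lemma 2.

Using the auxiliary variables, draw $U'$ from $\pi_{Z_j}$ on each long cell $j$, and uniformly on each singleton. Put $X'_t=\Gamma(U'_{t-W+1},\dots,U'_t)$. After a time shift, this is a block factor of width at most $W+(M+3)\ell+\ell^5\le N\ell^6$.

At most $M$ cells meet $[2-W,N]$. Given the marks, their symbols are independent and uniform. So $U'$ is i.i.d. uniform on that interval, which proves (a).

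**Step 4: mixing.** Let $r\ge\ell^6$, and take test functions $\varphi$ of $(X'_t)_{t\le0}$ and $\psi$ of $(X'_t)_{t\ge r}$. At least $r/(2\ell)$ cells lie strictly between the cell of $0$ and the cell of $r-W+1$. Integrate out the auxiliary variables and apply Lemma 2 (b). The covariance given the marks is at most
$$\exp\Big(-\frac{d^2r\log p}{128\,\ell}\Big)\le\exp\Big(-\frac{dhr}{3072}\Big)\le e^{-cr}.$$

By stationarity of $(Z_j)$, the conditional mean of $\varphi$ depends only on the cells meeting $(-\infty,0]$, hence only on the marks up to $\ell$. Likewise, the conditional mean of $\psi$ depends only on the marks after $r-W-\ell^5-\ell>\ell$. The two means are independent, which proves (b).

**Step 5: entropy.** Up to boundary terms, a long word of $X'$ is determined by the following data.

- The marks, whose entropy is at most $\ell^{-3}$ per site.
- The variables $B_j$, at $2d\log p$ per cell. They determine the $Z_j$.
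- The word $V$ of each long cell, at $H(V|Z^\circ)$ given its symbol.
- The remaining bits, of which there are fewer than $W$ per long cell and one per singleton.

There are at most $1/\ell$ long cells and $2\ell^{-3}$ singletons per site. By (5),
$$h(X')\le h-\frac{\log p}{\ell}+9\sqrt{W/\ell}\le h-\frac h{24d}+\frac{9h^2}{c\sqrt{K_0}}.$$
Since $d\le6144\,c/h$, this gives (c) for $K_0$ large. $\square$

### 4.6 Control at short lags

Lemma 3 says nothing about lags below $\ell^6$. Equality of finite marginals does not settle these directly, because a function of small weight may involve arbitrarily many coordinates.

**Lemma 4.** *Let $X$ and $X'$ be stationary binary series with the same law on $8^m$ consecutive sites. If $\alpha_{X'}(r)\le e^{-r}$ for all $r\ge m$, then $\eta_r(X')\le\eta_r(X)+2/m$ for all $r\ge1$.*

*Proof.* Let $\varphi$ depend on sites $\le0$ and $\psi$ on sites $\ge r$, both bounded by $1$. Put $\Lambda=L(\varphi)+L(\psi)$. For some $t\in\{m,4m,\dots,4^{m-1}m\}$, the sites $u$ with $t<|u|\le4t$ carry total weight at most $\Lambda/m$. Freezing them changes the covariance by at most $\Lambda/m$.

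We are left with functions $\varphi_1(Y^-,Y)$ and $\psi_1(Y,Y^+)$. Here $Y=X'_{[-t,t]}$, while $Y^-$ lies before $-4t$ and $Y^+$ after $4t$. Put $\bar\varphi(y)=\mathbb E\varphi_1(Y^-,y)$ and $\bar\psi(y)=\mathbb E\psi_1(y,Y^+)$. Then
$$|\operatorname{Cov}(\varphi_1-\bar\varphi,\psi_1)|\le\sum_y\big|\operatorname{Cov}\big(\varphi_1(Y^-,y),\mathbb 1_{\{Y=y\}}(\psi_1-\mathbb E\psi_1)\big)\big|\le2^{2t+1}e^{-3t}L(\varphi)\le\frac{L(\varphi)}m .$$
In the same way, $|\operatorname{Cov}(\bar\varphi,\psi_1-\bar\psi)|\le L(\psi)/m$.

Finally, $\bar\varphi$ and $\bar\psi$ are functions of the sites in $[-t,0]$ and $[r,t]$. They are bounded by $1$, and their weights sum to at most $\Lambda$. Since $2t+1\le8^m$, their covariance is the same under $X'$ and $X$. It is thus at most $\Lambda\eta_r(X)$. $\square$

### 4.7 Proof of Theorem 3 (ii)

Replacing $c$ by $\max(c,1)$ preserves the divergence of the series, so we assume $c\ge1$. Put $\varepsilon_r=e^{-rc(r)}$ and $t_i=T_{4i}$. Fix a large $i_0$ with $t_{i_0}\ge n$. For $i\ge i_0$ we construct binary block factors $X^{(i)}$, of width at most $t_i$ and entropy $h_i$, such that
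$$\eta_r(X^{(i)})\le(1-2^{-i})\,\varepsilon_r\qquad\text{for all }r\ge1.\tag{6}$$
The first one, $X^{(i_0)}$, consists of independent fair bits.

Let $c_i=1+c(t_{i+1})$. Call $i$ *active* if $c_i\le i^2$ and $h_i\ge1/i$. If $i$ is not active, put $X^{(i+1)}=X^{(i)}$. If it is active, write $t=t_i$ and $m=2^{2^t}$. Obtain $X^{(i+1)}$ from Lemma 3 with the constant $c_i$ and with
$$W=t,\qquad \ell=t^2,\qquad N=8^m.$$
The lemma applies because $t\ge K_0i^8$ for $i_0$ large. The new width is at most $8^mt^{12}\le2^{2^m}=t_{i+1}$. We check (6) at rank $i+1$ in three ranges.

- For $r\le t^{12}$, we have $\varepsilon_r\ge\exp(-i^2t^{12})\ge2^{i+2}/m$, again for $i_0$ large. Since $m\ge\ell^6$, Lemma 4 applies. It shows that $\eta_r$ increases by at most $2^{-i-1}\varepsilon_r$.
- For $t^{12}<r\le t_{i+1}$, Lemma 3 (b) gives $\eta_r\le e^{-c_ir}\le\varepsilon_r/2$.
- For $r>t_{i+1}$, the coefficient vanishes.

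All the $X^{(j)}$ with $j\ge i$ have the same law on $t_i$ consecutive sites. They therefore converge in law to a stationary series $X$, in which any $n$ consecutive values are independent fair bits. Each inequality of Definition 1 involves finitely many sites, so $\eta_r(X)\le\varepsilon_r$. By (2),
$$h(X)\le H_{t_i}(X^{(i)})/t_i\le2h_i.$$

The sequence $h_i$ is nonincreasing. Suppose that its limit $h_\infty$ is positive. Then every large $i$ with $c_i\le i^2$ is active. By monotonicity of $c$ we have $\sum_i1/c_i=\infty$, and the indices with $c_i>i^2$ contribute only a finite amount to this sum. Lemma 3 (c) then gives
$$\log2\ge\sum_i(h_i-h_{i+1})\ge\kappa_0h_\infty^2\sum_{i\text{ active}}\frac1{c_i}=\infty,$$
a contradiction. Hence $h(X)=0$. Each $X_r$ is then $\mathcal F_0$-measurable, so $\theta_r\ge\Delta(X_r)=1/2$. The same is true after time reversal. $\square$

*Proof of Proposition 4.* Run the construction with $c\equiv\max(a,1)$. The numbers $c_i$ no longer depend on the scales. We may thus enlarge $t_i$ at will once $X^{(i)}$ has been built, provided we keep $t_{i+1}\ge2^{2^m}$. Since $X^{(i)}$ is finitely dependent and satisfies (6), we can choose $t_i$ with $\mathbb P(X^{(i)}_{[1,t_i]}\in A_{t_i})\ge1-1/i$. The deterministic limit has the same law on $[1,t_i]$. $\square$
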